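# The Noise Floor of the Langevin Dynamics under a Polyak–Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far above its minimum an objective $\mathcal L$ can stay, in the long run, along the overdamped Langevin dynamics with noise level $\sigma$. We assume a Polyak–Łojasiewicz (PL) inequality with constant $\ell_1$ and the bound $|\Delta\mathcal L|\le \ell_2(\mathcal L-\min\mathcal L)+\ell_3$, but not that the Gibbs density is integrable. The known estimate $\sigma\ell_3/(\ell_1-\sigma\ell_2)$ explodes at $\sigma=\ell_1/\ell_2$. We prove that the expected loss is bounded for every $\sigma$ and that, up to absolute constants and for all values of the parameters, its worst-case large-time value is
$$\sigma d\,\log\Big(1+\frac{\ell_3}{d\,\ell_1}\Big(1+\frac{\sigma\ell_2}{\ell_1}\Big)\Big).$$
This is bounded independently of the dimension $d$, and it is logarithmic in the condition number. The level $\ell_1/\ell_2$ turns out to be the exact threshold for a different phenomenon: above it, the loss can overshoot by an amount that diverges with $d$ before it comes back. Finally, if the Laplacian bound is replaced by $\|\nabla\mathcal L\|\le Ke^{\alpha(\mathcal L-\min\mathcal L)}$, then concentration near the minimizers can first fail at noise levels of order $1/(\alpha d^2)$.

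## 1 Introduction

A gradient method perturbed by noise of fixed strength does not reach the minimum of the loss. Typically the loss decreases at first and then fluctuates around a positive level. We study this level for the Langevin dynamics
$$dw_t=-\nabla\mathcal L(w_t)\,dt+\sqrt{2\sigma}\,dB_t. \tag{1}$$
Throughout, $\mathcal L:\mathbb R^d\to\mathbb R$ is bounded below and has a locally Lipschitz gradient. We write
$$f=\mathcal L-\inf\mathcal L,\qquad \pi=e^{-f/\sigma},\qquad \rho_t=\operatorname{Law}(w_t),\qquad \varphi_t=\rho_t/\pi,$$
and we call $\limsup_{t\to\infty}\mathbb E f(w_t)$ the *noise floor*.

### 1.1 The small noise regime

Fornasier, Sun and Ward [1] study (1) under the PL inequality
$$\|\nabla f\|^2\ge \ell_1 f \tag{2}$$
and the Laplacian bound
$$|\Delta f|\le \ell_2 f+\ell_3\quad\text{almost everywhere}, \tag{3}$$
together with an auxiliary condition $\|\nabla f\|\le H(f)$. Here $\ell_1>0$ and $\ell_2\ge0$, and we enlarge $\ell_3$ if necessary so that $\ell_3\ge\ell_1$. The set of minimizers may be unbounded. In that case there is no stationary law, and $\rho_t$ leaves every compact set. Nevertheless, for $\sigma\ell_2<\ell_1$, they obtain from Itô's formula that
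$$\mathbb E f(w_t)\le e^{-(\ell_1-\sigma\ell_2)t}\,\mathbb Ef(w_0)+\frac{\sigma\ell_3}{\ell_1-\sigma\ell_2}. \tag{4}$$
The process therefore escapes along the minimizers.

If $\nabla \mathcal L$ is $L$-Lipschitz and $\ell_1=2\mu$, then (4) gives a floor of order $\sigma d\kappa$, where $\kappa=L/\mu$. This is the analogue of the usual bound for stochastic gradient descent [2, 3].

To our knowledge, (4) is the best estimate available when $\pi$ is not assumed integrable. It raises a question: *what happens at $\sigma=\ell_1/\ell_2$?* The formula suggests a phase transition, beyond which noise drives the process away from the minimizers.

### 1.2 The integrable regime

If $\pi$ is integrable, the floor is a Gibbs average. For smooth dissipative objectives, Raginsky, Rakhlin and Telgarsky [4] bound it by $\sigma d/2$ times a logarithm of the smoothness and dissipativity constants. Recent analyses at fixed temperature [5] and under annealing [6] also assume confinement. Functional inequalities for PL objectives with compact sets of minimizers are studied at low temperature in [7, 8].

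Integrability is a strong restriction in the present setting. Under (2) and (3) it forces the set of minimizers to be compact (see [1, Section 5] and Lemma 5 below), and a smooth PL function with a compact set of minimizers has only one minimizer [9]. Moreover, the bound of [4] is proportional to $d$, whereas (4) involves no dimension.

### 1.3 Our Contribution

We answer the question in three parts.

1. **The floor at every noise level.** The floor has no phase transition. We find its worst-case order in all five parameters $d,\sigma,\ell_1,\ell_2,\ell_3$.
2. **The meaning of the threshold.** The level $\ell_1/\ell_2$ is exactly where estimates that are both dimension-free and uniform in time cease to hold.
3. **The role of the Laplacian.** Condition (3) is not needed to keep the loss bounded. The auxiliary condition of [1] suffices at every noise level if $H$ is subexponential. A true transition can occur when $H$ is exponential.

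The precise statements are as follows.

**Theorem 1 (Noise floor).** *Put*
$$\Phi=\sigma d\log(1+q),\qquad q=\frac{\ell_3}{d\,\ell_1}\Big(1+\frac{\sigma\ell_2}{\ell_1}\Big).$$

*(a) Assume (2) and (3). For every $\sigma>0$ and every initial law with $\mathbb Ef(w_0)<\infty$,*
$$\sup_{t\ge0}\mathbb Ef(w_t)\le C\,(1+\mathbb Ef(w_0)),\qquad \limsup_{t\to\infty}\mathbb Ef(w_t)\le 54\,\Phi,$$
*where $C$ depends only on $d,\sigma,\ell_1,\ell_2,\ell_3$.*

*(b) There is an absolute constant $c>0$ with the following property. For all $d\ge1$, $\sigma>0$, $\ell_2\ge0$ and $\ell_3\ge\ell_1>0$, some $\mathcal L$ fulfilling (2) and (3) has $\liminf_{t\to\infty}\mathbb Ef(w_t)\ge c\,\Phi$ for every initial law.*

Since $\Phi\le\frac{\sigma\ell_3}{\ell_1}\big(1+\frac{\sigma\ell_2}{\ell_1}\big)$, the singular factor $(1-\sigma\ell_2/\ell_1)^{-1}$ in (4) is replaced by $1+\sigma\ell_2/\ell_1$, in every dimension. The theorem also improves (4) when $\ell_2=0$.

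**Corollary 2.** *Among objectives with $L$-Lipschitz gradient that satisfy (2) with $\ell_1=2\mu$, the worst-case noise floor is $\sigma d\log(1+\kappa)$ up to absolute constants, where $\kappa=L/\mu\ge1$.*

**Theorem 3 (Overshoot).** *Let $\sigma>0$ and $\theta>1$. There are constants $\ell_1,\ell_2,\ell_3,c>0$ with $\sigma\ell_2=\theta\ell_1$ and, for all large $d$, objectives $f_d$ on $\mathbb R^d$ fulfilling (2) and (3), such that the dynamics started at the minimizer $0$ satisfies*
$$\liminf_{d\to\infty}\mathbb Ef_d(w_t)\ge c\,e^{ct}\qquad\text{for all }t\ge1.$$
*In particular, $\sup_t\mathbb Ef_d(w_t)\to\infty$ as $d\to\infty$, although the noise floors stay bounded.*

By (4), this cannot happen for $\theta<1$.

**Theorem 4 (No Laplacian bound).** *Consider objectives fulfilling (2) and, for some $\alpha>0$ and $K\ge1$,*
$$\|\nabla f\|\le Ke^{\alpha f}. \tag{5}$$

*(a) If $\alpha\sigma<\frac1{d(d+6)}$ and $\mathbb Ef(w_0)<\infty$, then $\sup_t\mathbb Ef(w_t)\le C(1+\mathbb Ef(w_0))$ and the noise floor is at most $C$. Here $C$ depends only on $d,\sigma,\ell_1,\alpha,K$.*

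*(b) If $d\ge5$ and $\alpha\sigma\ge600/d^2$, there are a smooth objective fulfilling (2) and (5) for some $\ell_1,K$, and a compactly supported initial law, such that $\liminf_{t\to\infty}\mathbb P(f(w_t)>h)\ge\frac12$ for every $h$.*

The proof of Theorem 1(a) has a geometric and a dynamical part. The geometric part is a sharp volume comparison for the sublevel sets of a PL function. It combines the contact-set method of Alexandrov, Bakelman and Pucci, as used by Cabré [10], with the contraction of the proximal map under (2), known from [11].

The dynamical part shows that $\rho_t$ is locally proportional to $\pi$ wherever its mass happens to be. The $L^2(\pi)$ estimate for $\nabla\varphi_t$ in [1] does not give this, because $\varphi_t$ itself may tend to zero. We estimate a Fisher information instead. Bounds of this kind for time-averaged laws appear in [12], and the principle that polynomial volume growth forces local equilibrium underlies [13]. We need a bound at a single time, and we derive it from the analyticity theorem of [14].

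Section 2 proves concentration and Theorem 4(a). Section 3 proves Theorem 1 and Corollary 2. Sections 4 and 5 contain the constructions for Theorems 3 and 4(b).

## 2 Concentration under a global Polyak–Łojasiewicz condition

### 2.1 Assumptions and first consequences

In Sections 2.2 and 2.3 we assume only (2) and (5), and constants $C,c>0$ may depend on $d,\sigma,\ell_1,\alpha,K$.

We write $d\pi=\pi\,dw$ and $\mathcal E(u)=\int\|\nabla u\|^2d\pi$. Since $\pi\le1$, the $\pi$-volume of balls grows at most polynomially. Hence (1) does not explode [15, Theorem 4]. Its transition semigroup $P_t$ is the symmetric Markov semigroup associated with the form $\sigma\mathcal E$ on $H^1(\pi)$, and $\varphi_{t+s}=P_s\varphi_t$ for $t>0$. We write $\mathbb E_x$ for the expectation when $w_0=x$.

**Lemma 5.**

*(i) Under (2), the gradient flow started at $x$ converges to a minimizer. It reaches the level $h\le f(x)$ after a length of at most $2(\sqrt{f(x)}-\sqrt h)/\sqrt{\ell_1}$.*

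*(ii) Condition (3) implies*
$$\|\nabla f\|\le K_0(1+f) \tag{6}$$
*with $K_0=K_0(d,\ell_2,\ell_3)$. In particular, it implies (5) for every $\alpha>0$.*

*(iii) Assume (5) and put $r_h=e^{-\alpha(h+1)}/K$. If $f(x)\le h$, then $|f-f(x)|\le1$ and $\|\nabla f\|\le1/r_h$ on $B(x,r_h)$.*

**Proof.** Part (i) is classical [2]. Along the flow $\gamma$,
$$\frac{d}{dt}\sqrt f=-\frac{\|\nabla f\|^2}{2\sqrt f}\le-\frac{\sqrt{\ell_1}}2\|\dot\gamma\|.$$
For (ii), the positive function $v=1+f$ solves $\Delta v=bv$ with $|b|\le\ell_2+\ell_3$. The interior gradient estimate and Harnack's inequality [16, Theorems 8.32 and 8.20] give $\|\nabla v(x)\|\le C\sup_{B(x,1)}v\le C'v(x)$. For (iii), note that $\|\nabla f\|\le1/r_h$ as long as $f\le h+1$. ∎

### 2.2 A priori estimates

The first estimate is a weighted heat kernel bound, obtained by the standard method described in [17].

**Lemma 6.** *Let $w_0=x$. There is $\Lambda_x\ge3$, with $\log\Lambda_x\le C(1+f(x))$, such that for all $t>0$ and $h\ge0$,*
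$$\int\varphi_t^2\,e^{2\|w-x\|/\sqrt t}\,d\pi\le\Lambda_x(1+t^{-d/2}), \tag{7}$$
$$\int_{\{f>h\}}f\,d\rho_t\le C\big[\Lambda_x(1+t^{d/2})\big]^{1/2}e^{-h/(4\sigma)}. \tag{8}$$

**Proof.** Fix $t$ and put $\xi(w)=\|w-x\|/\sqrt t$. Let $g\in C_c^\infty$ and $v_s=P_sg$. Then
$$\frac d{ds}\int v_s^2e^{-2\xi}d\pi=-2\sigma\int\big(\|\nabla v_s\|^2-2v_s\langle\nabla v_s,\nabla\xi\rangle\big)e^{-2\xi}d\pi\le\frac{2\sigma}t\int v_s^2e^{-2\xi}d\pi .$$
Let $r=\min\{r_{f(x)},\sqrt t\}$. On $B(x,r)$, the function $v$ solves $\partial_sv=\sigma\Delta v-\langle\nabla f,\nabla v\rangle$ with a drift bounded by $1/r$. The local maximum estimate for parabolic equations [18], after rescaling by $r$, gives
$$v_t(x)^2\le Cr^{-d}\sup_{s\le t}\int_{B(x,r)}v_s^2\,dw\le Cr^{-d}e^{f(x)/\sigma}\int g^2e^{-2\xi}d\pi .$$
Since $v_t(x)=\int g\varphi_t\,d\pi$, duality yields (7) with $\Lambda_x=Ce^{(\alpha d+1/\sigma)f(x)}$. Estimate (8) follows from (7) by Cauchy–Schwarz, because
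$$\int_{\{f>h\}}f^2e^{-2\xi}d\pi\le Ct^{d/2}e^{-h/(2\sigma)}.\qquad∎$$

The next lemma says that, once a mass of order $1/t$ is removed, the Fisher information of $\rho_t$ relative to $\pi$ is small. Like Lemma 6, it does not use the PL inequality.

**Lemma 7.** *Let $w_0=x$ and $t\ge\Lambda_x$. There is $u_t\in H^1(\pi)$ with $u_t^2\le\varphi_t$ and*
$$\int(\varphi_t-u_t^2)\,d\pi\le\frac Ct,\qquad \mathcal E(u_t)\le\frac{C(\log t)^{3/2}}t .$$

**Proof.** Put $a=t^{-d-1}$ and $u_t=(\sqrt{\varphi_t}-a)_+$. Then $0\le\varphi_t-u_t^2\le2a\sqrt{\varphi_t}$. With $\xi$ as above, (7) and Hölder's inequality give
$$\int\sqrt{\varphi_t}\,d\pi\le(2t)^{1/4}\Big(\int e^{-2\xi/3}dw\Big)^{3/4}\le Ct^d .$$
This proves the first bound.

For the second, we use the following theorem of Liskevich and Perelmuter [14]. For $1<p<\infty$, every symmetric Markov semigroup extends to an analytic family of contractions of $L^p$ in the sector $|\arg z|<\arccos|1-2/p|$. The sine of this angle is $2\sqrt{p-1}/p$, so Cauchy's estimate gives
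$$\|\partial_sP_s\|_{L^p(\pi)\to L^p(\pi)}\le\frac p{2s\sqrt{p-1}}. \tag{9}$$

Choose $p=1+1/\log t\in(1,2)$. By Jensen's inequality for $\rho_1$ and by (7),
$$\|\varphi_t\|_{L^p(\pi)}^p\le\|\varphi_1\|_{L^p(\pi)}^p\le\Big(\int\varphi_1^2d\pi\Big)^{p-1}\le(2t)^{p-1}\le 2e .$$
The function $(\varphi_t^{p-1}-a^{2(p-1)})_+$ is a Lipschitz function of $\varphi_t$ that vanishes at zero, so it belongs to $H^1(\pi)$. We test the equation for $\varphi_t$ with it, and apply Hölder's inequality and (9) with $s=t-1$:
$$\sigma(p-1)\int_{\{\varphi_t>a^2\}}\varphi_t^{p-2}\|\nabla\varphi_t\|^2d\pi\le\|\varphi_t\|_{L^p(\pi)}^{p-1}\|\partial_t\varphi_t\|_{L^p(\pi)}\le\frac C{t\sqrt{p-1}} .$$
On $\{\varphi_t>a^2\}$ we have $\varphi_t^{p-1}\ge e^{-2(d+1)}$ and $\|\nabla u_t\|^2=\|\nabla\varphi_t\|^2/(4\varphi_t)$. Hence $\mathcal E(u_t)\le C(p-1)^{-3/2}/t$. ∎

### 2.3 Mass concentration

**Proposition 8.** *Assume (2), (5) and $\alpha\sigma d(d+6)<1$. For every $x$, every $t\ge\Lambda_x$ and every integer $H\ge0$,*
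$$\mathbb E_x\big[f(w_t)\mathbf 1_{\{f(w_t)\ge H\}}\big]\le Ce^{-H/(2\sigma)}+Ct^{-c}. \tag{10}$$
*Moreover,*
$$\sup_{t\ge0}\mathbb E_xf(w_t)\le C(1+f(x)). \tag{11}$$

**Proof.** *Step 1. Move each energy shell down the gradient flow.* Let $h\ge0$ and $A_h=\{h\le f<h+1\}$. We claim that every $u\in H^1(\pi)$ satisfies
$$\int_{A_h}u^2d\pi\le C(1+h)^{d/2+1}e^{\alpha dh}\Big(e^{-h/\sigma}\int u^2d\pi+\mathcal E(u)\Big). \tag{12}$$

Let $r=r_{h+1}\le1$, and let $(x_i)$ be a maximal $r$-separated subset of $A_h$. The balls $B(x_i,r)$ cover $A_h$. By Lemma 5(i), $x_i$ is joined to a minimizer by a curve in $\{f\le h+1\}$ of length at most $D=2\sqrt{(h+1)/\ell_1}$.

Translate $B(x_i,r)$ along this curve. The moving ball stays in $B_i=B(x_i,D+1)$. By Lemma 5(iii), it stays in $\{f\le h+2\}$ and ends in $\{f\le1\}$. The fundamental theorem of calculus and Cauchy–Schwarz give
$$\int_{B(x_i,r)}u^2dw\le2\int_{B_i\cap\{f\le1\}}u^2dw+2D^2\int_{B_i\cap\{f\le h+2\}}\|\nabla u\|^2dw .$$
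Each point lies in at most $C((D+1)/r)^d$ of the balls $B_i$. Summing over $i$ and multiplying by $e^{-h/\sigma}$ proves (12).

*Step 2. Sum over the shells.* Let $t\ge\Lambda_x$ and $h_t=(d+6)\sigma\log t$. By (8), the set $\{f>h_t\}$ contributes at most $C/t$ to the left side of (10). On $\{f\le h_t\}$, Lemma 7 lets us replace $\varphi_t$ by $u_t^2$, with an error of at most $Ch_t/t$. By (12), what remains is bounded by
$$C\sum_{H\le h\le h_t}(1+h)^{d/2+2}e^{\alpha dh}\Big(e^{-h/\sigma}+\frac{(\log t)^{3/2}}t\Big),$$
where $h$ runs over the integers. We have $\alpha d\le1/(7\sigma)$, and $e^{\alpha dh_t}=t^{\alpha\sigma d(d+6)}$ is a power of $t$ with exponent less than one. This proves (10).

*Step 3. Small times.* For $t\ge\Lambda_x$, estimate (11) follows from (10) with $H=0$. For $t\le\Lambda_x$, apply (8) with $h=2\sigma\log[\Lambda_x(1+t^{d/2})]$. It gives $\mathbb E_xf(w_t)\le h+C\le C(1+f(x))$. ∎

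**Proof of Theorem 4(a).** Integrating (11) against $\rho_0$ gives the first claim. By (11) and Fatou's lemma,
$$\limsup_{t\to\infty}\mathbb Ef(w_t)\le\int\limsup_{t\to\infty}\mathbb E_xf(w_t)\,\rho_0(dx). \tag{13}$$
The integrand is at most $C$ by (10). ∎

## 3 Characterizing the noise floor

### 3.1 Growth of the sublevel sets

**Lemma 9 (Volume comparison).** *Assume (2). Let $h>0$ and $\ell\ge0$ be such that $\Delta f\le\ell$ almost everywhere on $\{f\le h\}$. For $\lambda>1$, put*
$$\tau=\frac{2(\lambda-1)}{\ell_1},\qquad S(y)=y+\tau\nabla f(y),\qquad J=\Big(1+\frac{\tau\ell}d\Big)^d .$$
*Then every Borel function $g\ge0$ satisfies*
$$\int_{\{f\le\lambda^2h\}}g\,dw\le J\int_{\{f\le h\}}g\circ S\,dw. \tag{14}$$

**Proof.** Let $\Gamma$ be the closed set of points $y\in\{f\le h\}$ at which the function $z\mapsto f(z)+\|S(y)-z\|^2/(2\tau)$ attains its minimum. We first show that $\{f\le\lambda^2h\}\subset S(\Gamma)$.

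Let $f(x)\le\lambda^2h$, and let $y$ minimize $f(z)+\|x-z\|^2/(2\tau)$, with minimal value $m$. Then $x=S(y)$, and (2) gives
$$m=f(y)+\frac\tau2\|\nabla f(y)\|^2\ge\lambda f(y).$$
Now take as a competitor the point at level $f(x)/\lambda^2$ on the gradient flow line from $x$. By Lemma 5(i),
$$m\le\frac{f(x)}{\lambda^2}+\frac{2f(x)}{\tau\ell_1}\Big(1-\frac1\lambda\Big)^2=\frac{f(x)}\lambda .$$
Hence $f(y)\le f(x)/\lambda^2\le h$, and $y\in\Gamma$.

At almost every $y\in\Gamma$, the function $f$ is twice differentiable, and minimality implies that $DS=I+\tau\nabla^2f$ is positive semidefinite. By the arithmetic–geometric mean inequality,
$$0\le\det DS\le(1+\tau\Delta f/d)^d\le J.$$
The area formula for the locally Lipschitz map $S$ gives (14). ∎

**Remark 10.** For $f=\ell_1\|w\|^2/4$ and $\ell=\ell_1d/2$, inequality (14) is an identity.

The lemma also explains why the threshold disappears. Suppose that $V(h)=|\{f\le h\}|$ is finite. Letting $\lambda\to1$ with $\ell=\ell_2h+\ell_3$ gives $(\log V)'\le(\ell_2h+\ell_3)/(\ell_1h)$. This infinitesimal bound allows $V(h)$ to grow like $e^{\ell_2h/\ell_1}$, which overcomes the factor $e^{-h/\sigma}$ exactly when $\sigma\ell_2\ge\ell_1$. One long step from a fixed low level gives instead $\log V(h)=\mathcal O(\sqrt h)$.

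We now transfer the comparison to the law of the process. Put
$$V_t(h)=\int_{\{f\le h\}}\varphi_t\,dw=\mathbb E_x\big[e^{f(w_t)/\sigma}\mathbf 1_{\{f(w_t)\le h\}}\big]\le e^{h/\sigma}.$$

**Proposition 11.** *Assume (2) and (6), and let $h,\ell,\lambda,J$ be as in Lemma 9. For every $\sigma>0$ and every starting point $x$,*
$$V_t(\lambda^2h)\le J\,V_t(h)+o(1)\qquad\text{as }t\to\infty .$$

**Proof.** In this proof, constants may also depend on $h,\ell,\lambda,K_0$, and $L^2$ norms refer to Lebesgue measure. Let $U=\{f\le\lambda^2h\}$ and $U_0=\{f\le h\}$. By (6), there is $D$ with $\|S(y)-y\|\le D$ on $U_0$. Also by (6), $\log(1+f)$ is Lipschitz, so $\pi\ge c$ on the $(D+1)$-neighborhood of $U$.

For $u\in H^1(\pi)$, let $\bar u(w)$ be the mean of $u$ over $B(w,1)$. Integration along segments gives
$$\|u-\bar u\|^2_{L^2(U)}\le C\mathcal E(u).$$
Since $\|\nabla\bar u(w)\|\le C\|\nabla u\|_{L^2(B(w,1))}$, we also have
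$$\int_{U_0}|\bar u(S(y))-\bar u(y)|^2dy\le C\int_{U_0}\int_{B(y,D+1)}\|\nabla u\|^2dw\,dy\le C\mathcal E(u).$$
Applying (14) to $g=\bar u^2$, we conclude that
$$\|u\|_{L^2(U)}\le J^{1/2}\|u\|_{L^2(U_0)}+C\,\mathcal E(u)^{1/2}.$$
Take $u=u_t$ from Lemma 7. Then $\mathcal E(u_t)\to0$, and the squares of the two norms differ from the bounded quantities $V_t(\lambda^2h)$ and $V_t(h)$ by $\mathcal O(1/t)$. ∎

### 3.2 The upper bound

For the rest of Section 3 we write
$$n=\ell_3/\ell_1\ge1,\qquad\theta=\sigma\ell_2/\ell_1,\qquad\text{so that}\quad qd=n(1+\theta).$$

**Proof of Theorem 1(a).** By Lemma 5(ii), condition (5) holds with $\alpha$ as small as we wish. Hence Proposition 8 and Theorem 4(a) apply for every $\sigma$. This gives the uniform bound. By (13), it remains to bound the floor for a deterministic starting point $x$.

*Step 1. Bound $V_t$.* Put $\eta=\min\{d,\,n/(1+\theta)\}$. On $\{f\le\sigma\eta\}$ we have $\Delta f\le\ell_1(\theta\eta+n)\le2n\ell_1$. Proposition 11 with $h=\sigma\eta$ and $\lambda=\sqrt{E/\eta}$ gives, for $E>\eta$,
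$$\limsup_{t\to\infty}\log V_t(\sigma E)\le\eta+d\log\Big(1+\frac{4n}d\sqrt{E/\eta}\Big). \tag{15}$$
For $0\le E\le\eta$, this bound is trivial.

If $q\le1$, then $\eta=n/(1+\theta)\le qd$, and the right side of (15) is at most
$$qd+4\sqrt{qdE}\le17qd+E/4.$$
If $q>1$, then $\frac nd\sqrt{E/\eta}\le q\sqrt{E/d}$ for both possible values of $\eta$. The right side of (15) is then at most
$$d+d\log q+4\sqrt{dE}\le17d+d\log q+E/4.$$
In both cases,
$$\limsup_{t\to\infty}V_t(\sigma E)\le e^{A+E/4},\qquad A=17d\min\{q,1\}+d\log_+q. \tag{16}$$

*Step 2. Pass to the mean.* Choose times $t_k\to\infty$ along which $\mathbb E_xf(w_t)$ tends to its upper limit $\sigma m$. By (10), after passing to a subsequence, the laws of $f(w_{t_k})/\sigma$ converge weakly to a probability measure $\nu$ on $[0,\infty)$ with mean $m$. By (16) and lower semicontinuity,
$$V(E):=\int_{[0,E)}e^s\,\nu(ds)\le e^{A+E/4}.$$
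Jensen's inequality and Fubini's theorem give
$$e^{m/2}\le\int e^{s/2}\,\nu(ds)=\frac12\int_0^\infty V(E)e^{-E/2}dE\le2e^A .$$
Since $d\min\{q,1\}\ge1$ and $\min\{q,1\}\le\log(1+q)/\log2$, we obtain
$$m\le36d\min\{q,1\}+2d\log_+q\le54\,d\log(1+q).\qquad∎$$

**Remark 12.** Apart from (6), the proof uses only an *upper* bound on $\Delta f$, and only on the set $\{f\le\sigma\ell_3/(\ell_1+\sigma\ell_2)\}$. The constant $K_0$ in (6) does not enter the bound on the floor.

Lemma 5(i) gives $f\ge\frac{\ell_1}4\operatorname{dist}(\cdot,\mathcal W^*)^2$, where $\mathcal W^*$ is the set of minimizers. The concentration statement of [1] therefore extends to all noise levels:
$$\liminf_{t\to\infty}\rho_t\big(\operatorname{dist}(w,\mathcal W^*)\le\varepsilon\big)\ge1-\frac{216\,\Phi}{\ell_1\varepsilon^2}.$$

### 3.3 Sharpness

**Proof of Theorem 1(b).** We replace $f$ by $\sigma^{-1}f(2\sqrt{\sigma/\ell_1}\,\cdot)$ and rescale time. This reduces the problem to $\sigma=1$, with the conditions
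$$\|\nabla f\|^2\ge4f,\qquad|\Delta f|\le4\theta f+4n. \tag{17}$$
Each example below has a finite Gibbs measure in the variables on which it depends. The law of these variables converges to the normalized Gibbs measure from any initial law. It therefore suffices to bound the Gibbs mean $\langle f\rangle$ from below. Let $q_0$ be a large absolute constant.

*Step 1. The case $q\le q_0$.* It suffices to obtain $\langle f\rangle\ge d\min\{q,1\}/32$.

If $\theta\le1$, take $f=w_1^2+\dots+w_k^2$ with $k=\min\{d,\lfloor2n\rfloor\}$. Then (17) holds, and $\langle f\rangle=k/2\ge d\min\{q,1\}/4$.

If $\theta>1$, take $f=(\|w\|-R)_+^2$ with $R=d/\sqrt{n\theta}$. Then
$$0\le\Delta f\le2+2\sqrt{n\theta f}\le2+n+\theta f,$$
so (17) holds. Integration by parts gives
$$d=\langle w\cdot\nabla f\rangle=2R\langle\sqrt f\rangle+2\langle f\rangle\le2R\langle f\rangle^{1/2}+2\langle f\rangle .$$
Hence $\langle f\rangle\ge\min\{d/4,\,n\theta/16\}\ge d\min\{q,1\}/32$.

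*Step 2. The case $q>q_0$.* We use a narrow well of depth $H=\frac d{100}\log q$, where $H\ge d$ if $q_0$ is large. For parameters $R,\beta,\gamma\ge0$, put
$$Q(s)=4s+\beta\hat s+\gamma\hat s^2,\qquad\hat s=(\min\{s,H-s\})_+ .$$
Let $f=0$ for $\|w\|\le R$, and define $f$ elsewhere by
$$\|w\|=R+\int_0^{f(w)}Q(s)^{-1/2}ds.$$
The radial profile satisfies $(f')^2=Q(f)\ge4f$ and $|f''|\le2+\beta/2+\gamma f$. Let $r_1$ be the radius at which $f=H$.

If $n\ge d\sqrt q$, take $R=\gamma=0$ and $\beta=\sqrt q$. Then $\|\nabla^2f\|_{\rm op}\le2+\sqrt q/2$, so $|\Delta f|\le4n$. Moreover, $r_1\le3\sqrt{H/\beta}$.

If $n<d\sqrt q$, then $1+\theta>\sqrt q$. Hence $\theta\ge q^{1/4}$ and $n\theta\ge qd/2$. Take $\beta=0$, $\gamma=q^{1/4}/d$ and $R=\sqrt d\,q^{-1/8}$. These choices give $\gamma\le\theta$, $(d/R)\sqrt\gamma\le\theta$ and $(d/R)^2\le n\theta$. Thus
$$|\Delta f|\le2+\gamma f+\frac dR\big(2\sqrt f+\sqrt\gamma f\big)\le2+n+3\theta f .$$
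Since $Q(s)\ge4\sqrt\gamma\,\hat s^{3/2}$, we also have $r_1\le R+4(H/\gamma)^{1/4}$.

In both cases (17) holds, and $r_1\le\sqrt d\,q^{-1/20}$ if $q_0$ is large. For $\|w\|\ge r_1$ we have $\sqrt f=\sqrt H+\|w\|-r_1$. Therefore $f\le4H$ on $B(0,\sqrt d)$. The Gibbs probability of $\{f<H\}$ is then at most
$$\frac{|B(0,r_1)|}{e^{-4H}|B(0,\sqrt d)|}\le q^{-d/20}q^{d/25}\le\frac12 .$$
Hence $\langle f\rangle\ge H/2=\frac d{200}\log q$. ∎

**Proof of Corollary 2.** For the upper bound, apply Theorem 1(a) with $\ell_2=0$ and $\ell_3=2dL$, so that $q=\kappa$. For the lower bound, normalize as above, so that $\mu=2$ and $L=2\kappa$. If $\kappa\le q_0$, take $f=\|w\|^2$. Otherwise take the first example of Step 2 with $q=\kappa$. Its Hessian is bounded by $2+\sqrt\kappa/2\le L$. ∎

## 4 Overshoot above the threshold

The construction has two ingredients. A rotating logarithmic spiral can carry a particle outward, although the particle descends at every instant. In high dimension, the norm of a Brownian motion is an almost deterministic clock, so a time-independent objective can imitate the rotation.

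**Proof of Theorem 3.** *Step 1. A rotating spiral.* Choose $k>0$ with $(1+k^2)/k^2<\theta$, and put
$$\Omega(\psi)=2\big((1+k^2)\psi-k\big).$$
Since $\Omega(1/k)=2/k$, we can choose $1/k<\psi_1<\psi_0$ close to $1/k$, and $\omega\in(\Omega(\psi_1),\Omega(\psi_0))$, such that $2\omega\psi_0<4\theta/(1+k^2)$. Then choose an integer $m$ so large that, with $\ell_1=4e^{-2\psi_0/m}/(1+k^2)$,
$$2\omega\psi_0<\theta\ell_1,\qquad e^{2\psi_0/m}\Omega(\psi_1)<\omega<e^{-2\psi_0/m}\Omega(\psi_0). \tag{18}$$

Let $(r,\vartheta)$ be the polar coordinates of $x\in\mathbb R^2$. Define
$$F(t,x)=r^2e^{2\chi(\xi)},\qquad\xi=\vartheta+k\log r-\omega t,\qquad\chi(\xi)=\frac{\psi_0}m\cos(m\xi),$$
and write $\psi=-\chi'=\psi_0\sin(m\xi)$. Direct differentiation gives
$$\|\nabla_xF\|^2=4e^{2\chi}\big((1-k\psi)^2+\psi^2\big)F\ge\ell_1F,\qquad|\partial_tF|\le2\omega\psi_0F. \tag{19}$$
Moreover, $\nabla_xF$ is Lipschitz in $x$ uniformly in $t$, and $|\partial_t^2F|\le CF$ and $\|\partial_t\nabla_xF\|\le Cr$.

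*Step 2. The spiral carries the particle outward.* Let $\mathcal D=\partial_t-\langle\nabla_xF,\nabla_x\rangle$. Then
$$\mathcal D\log r=2e^{2\chi}(k\psi-1),\qquad\mathcal D\xi=e^{2\chi}\Omega(\psi)-\omega .$$
Let $I$ be an interval of values of $\xi$ on which $\psi$ decreases from $\psi_0$ to $\psi_1$. On $I$ we have $\mathcal D\log r\ge\gamma$ for some $\gamma>0$. By (18), $\mathcal D\xi$ is positive near the left end of $I$ and negative near the right end.

Choose a smooth, nonzero, $2\pi$-periodic function $\zeta\ge0$, supported in $I$ modulo $2\pi$, which rises near the left end, falls near the right end, and is constant in between. Then $\zeta'(\xi)\,\mathcal D\xi\ge0$. The function $W=r^2\zeta(\xi)$ has bounded second derivatives in $x$. Hence, for $x\ne0$,
$$(\mathcal D+\sigma\Delta_x)W\ge2\gamma(W-C_1)$$
with a constant $C_1$.

Let $X$ solve
$$dX_t=-\nabla_xF(t,X_t)\,dt+\sqrt{2\sigma}\,dB_t,\qquad X_0=0.$$
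By Girsanov's theorem, $X$ avoids the origin at positive times, and $X_1$ has full support. Thus the event $G=\{W(1,X_1)\ge C_1+1\}$ has positive probability. Itô's formula and Grönwall's lemma give $\mathbb E[W(t,X_t)\mid G]\ge e^{2\gamma(t-1)}$. Since $0\le W\le CF$, we obtain
$$\mathbb EF(t,X_t)\ge c\,e^{ct}\qquad(t\ge1). \tag{20}$$

*Step 3. A clock.* Write $w=(x,y)\in\mathbb R^2\times\mathbb R^N$, where $N=d-2$. With $R=N^{3/4}$, set
$$T(y)=\frac R{\sigma N}\Big(\sqrt{R^2+\|y\|^2}-R\Big),\qquad f_d(x,y)=F(T(y),x).$$
Then $0\le\Delta T\le1/\sigma$ and $\|\nabla T\|\le N^{-1/4}/\sigma$. By (19), $f_d$ satisfies (2). Furthermore,
$$|\Delta f_d|=\big|\Delta_xF+\partial_tF\,\Delta T+\partial_t^2F\,\|\nabla T\|^2\big|\le\ell_3+\Big(\frac{2\omega\psi_0}\sigma+\frac C{\sqrt N}\Big)f_d,$$
with $\ell_3\ge\ell_1$ independent of $N$. By (18), condition (3) holds with $\ell_2=\theta\ell_1/\sigma$ for all large $N$.

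Start $w_t=(x_t,y_t)$ at $0$, and drive $x_t$ by the same Brownian motion as $X_t$. Fix $t$. Since $\|\nabla_xF\|\le Cr$, Grönwall's lemma bounds $\sup_{s\le t}\|x_s\|$ by a finite random variable that does not depend on $N$. The drift of $y_s$ is therefore $\mathcal O(N^{-1/4})$ on $[0,t]$.

It follows that $\|y_s\|^2/N\to2\sigma s$, and hence $T(y_s)\to s$, uniformly on $[0,t]$ in probability. Another application of Grönwall's lemma gives $x_t\to X_t$ in probability. By Fatou's lemma,
$$\liminf_{d\to\infty}\mathbb Ef_d(w_t)\ge\mathbb EF(t,X_t),$$
and (20) concludes the proof. ∎

**Remark 13.** Theorems 1 and 3 show that above the threshold the limits $t\to\infty$ and $d\to\infty$ do not commute. In particular, the constant $C$ in Theorem 1(a) must depend on $d$. We do not know whether an unbounded overshoot is possible when $\sigma\ell_2=\ell_1$ exactly.

## 5 Loss of concentration for steep objectives

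We construct a region that runs alongside the minimizers at a slowly increasing height. The gradient flow drains it everywhere, as (2) requires, but through a slit so narrow that the diffusion is unlikely to pass.

**Proof of Theorem 4(b).** Multiplying $f$ and $\sigma$ by the same constant only rescales time. We may therefore take $\sigma=1$ and $\alpha=600/d^2$.

*Step 1. The objective.* Write $w=(x,y,z)\in\mathbb R^k\times\mathbb R\times\mathbb R^j$, with $k=\lceil d/2\rceil\ge3$ and $j=d-k-1$. Since $d\ge5$, we have $jk\ge d^2/9$.

Fix a smooth function $b:\mathbb R\to[0,1]$ that vanishes on $I=[k-\frac52,k-\frac73]$ and equals one outside $(\frac k{10},k-\frac94)$. For $0<\varepsilon\le1$, put
$$[x]=\sqrt{e^2+\|x\|^2},\qquad s=\frac{y^2}{\log[x]},\qquad M=\varepsilon[x]^{-6/j}+b(s),\qquad f=y^2+\frac{\|z\|^2}M .$$
Constants below do not depend on $\varepsilon$. We have $M\le2$ and $|y\,\partial_yM|=|2sb'(s)|\le C$. Since $\|\nabla s\|\le C$ on $\{s\le k\}$, we also have $\|\nabla M\|\le C$.

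To check (2), note first that
$$\|\nabla_zf\|^2=4\|z\|^2/M^2\ge2\|z\|^2/M.$$
If $|\partial_yM|\,\|z\|^2/M^2\le|y|$, then $|\partial_yf|\ge|y|$. Otherwise $\|z\|^2/M^2\ge cy^2$. In both cases $\|\nabla f\|^2\ge cf$.

To check (5), note that $M\ge1$ unless $s>k/10$, and in that case $[x]\le e^{10f/k}$. Hence
$$\|\nabla f\|\le\frac{C(1+f)}M\le\frac{C(1+f)}\varepsilon\,e^{60f/(jk)}.$$
This gives (5), because $60/(jk)\le540/d^2<\alpha$.

*Step 2. The slit has small capacity.* Let $u$ be a smooth nondecreasing function of $s$ that equals zero below $I$ and one above $I$. On $\{s\in I\}$ we have
$$e^{-y^2}\le[x]^{-k+5/2},\qquad\int e^{-\|z\|^2/M}dz=C\varepsilon^{j/2}[x]^{-3}.$$
Therefore
$$\mathcal E(u)\le C\varepsilon^{j/2}\int_{\mathbb R^k}[x]^{-k-1/2}\sqrt{\log[x]}\,dx\le C\varepsilon^{j/2}. \tag{21}$$

*Step 3. The region above the slit is transient.* Put $y'=y-\sqrt{(k-9/4)\log[x]}$. The change of variables $(x,y,z)\mapsto(x,y',z)$ is bi-Lipschitz and preserves volume. On the set $U=\{0<y'<1,\ \|z\|<1\}$ we have $u=1$, $M\ge1$ and $\pi\ge c[x]^{-k+17/8}$.

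Let $Z=U\cap\{1<\|x\|<2\}$, and let $v$ be smooth with compact support. Fix $y'$, $z$ and the direction of $x$, and integrate in $r=\|x\|$. At points of $Z$ this gives
$$v^2\le\int_1^\infty r^{-9/8}dr\int_1^\infty|\partial_rv|^2\,r^{-k+17/8}\,r^{k-1}dr .$$
Integrating over $Z$, we obtain
$$\int_Zv^2dw\le C\mathcal E(v). \tag{22}$$
By density, (22) holds for every compactly supported $v\in H^1$.

*Step 4. The process stays above the slit.* Let $\tau_R$ be the exit time from $B(0,R)$. The function $w\mapsto\mathbb E_wu(w_{t\wedge\tau_R})$ solves the equation $\partial_tg=\Delta g-\langle\nabla f,\nabla g\rangle$ in this ball, with initial and boundary values $u$. Its Dirichlet energy is thus nonincreasing in $t$.

Consequently, the compactly supported function $v(w)=\mathbb E_wu(w_{t\wedge\tau_R})-u(w)$ satisfies $\mathcal E(v)\le4\mathcal E(u)$. We apply (21) and (22) and let $R\to\infty$. By bounded convergence,
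$$\int_Z\big(1-\mathbb E_wu(w_t)\big)^2dw\le C\varepsilon^{j/2}\qquad\text{for all }t\ge0 .$$
Take $w_0$ uniformly distributed on $Z$, and fix $\varepsilon$ small. Then $\mathbb P(u(w_t)>0)\ge\frac12$ for all $t$.

For every $h$, the set $\{u>0,\ f\le h\}$ is bounded, since on it $\frac12\log[x]\le y^2\le h$ and $\|z\|^2\le2h$. On the other hand, $\pi$ is not integrable, because $f\le2$ on $\{|y|<\frac12,\ \|z\|<1\}$. As in [1, Section 5], the spectral theorem then gives $\varphi_t\to0$ in $L^2(\pi)$, so the mass of every bounded set tends to zero. We conclude that $\liminf_{t\to\infty}\mathbb P(f(w_t)>h)\ge\frac12$. ∎

By Theorem 4(a), the same objective keeps the expected loss bounded when the noise is small. It therefore exhibits the transition that (4) suggests and that, by Theorem 1, never occurs under (2) and (3).
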